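\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:} }
\begin{document}

\title{Sharp conditions for consistent estimation\\ in the ARHD model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which penalties make the doubly penalized estimates of the ARHD
model consistent in operator norm. The noise needs only a moment of some order
$p>1$, and the process may have arbitrary unit roots and regular explosive roots.
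The two penalties must be asymptotically equal, tend to zero, and be of order at
least $n^{-\min(1/2,\,1-1/p)}$. Without explosive roots the convergence is then
almost sure. With explosive roots the threshold for almost sure convergence is
$n^{-\min(1/2,\,1-2/p)}$. These results correct and extend a theorem of Mas and
Pumo. They also hold for the ridge estimate of a Hilbertian autoregression with
compact operator.
\end{abstract}

\section{Introduction}

A record in continuous time, cut into segments of equal length, gives a sequence
of curves $X_1,X_2,\dots$ The standard model for such a sequence is the Hilbertian
autoregression (ARH) $X_{k+1}=AX_k+\eps_{k+1}$, for which we refer to Bosq (2000).
For differentiable curves Mas and Pumo (2005) studied the ARHD model, where
$AX_k=\phi X_k+\Psi X_k'$. Their estimates $(\phi_n,\Psi_n)$ depend on two
penalties $\alpha_n,\beta_n\to0$. Their Theorem 5.1 states that
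$(\phi_n,\Psi_n)\to(\phi,\Psi)$ in probability and in operator norm if
$\|A\|_\infty<1$, the curves are bounded, the covariance operator is injective, and
\begin{equation}\label{old}
\sqrt n\,\alpha_n^2\beta_n^2\to\infty,\qquad \sqrt{\alpha_n}/\beta_n\to0 .
\end{equation}
This statement needs a correction. The law of the process depends on
$(\phi,\Psi)$ only through $A$. Moreover, we show that (\ref{old}) forces
$\Psi_n\to0$, and that even $A$ is then not recovered in general.

The estimation of $A$ in a stationary ARH process has progressed since.
H\"ormann and Kidzi\'nski (2015) removed the conditions on eigenvalue gaps for
the principal component estimate. Caponera and Panaretos (2022) obtained rates
for Tikhonov regularization under a source condition. For the ridge estimate with
penalty $\alpha_n$, Zhao (2026) bounds the stochastic error by
$O_{\Pb}(n^{-1/2}\alpha_n^{-1})$. His assumptions include $\|A\|_\infty<1$, fourth
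moments and a source condition. Mas and Roche (2026) give minimax bounds for the
prediction error, under stationarity and conditions on higher moments and
smoothness. Work on nonstationary curves has concentrated on the root $1$.
Hu and Park (2016) estimate the operator of a process integrated of order one,
and Beare and Seo (2020) and Franchi and Paruolo (2020) give representation
theorems.

More is known in finite dimension. Lai and Wei (1983) proved that least squares
is strongly consistent for scalar autoregressions with arbitrary roots. Duflo,
Senoussi and Touati (1991) and Nielsen (2005) treat vector autoregressions that
are \emph{regular}, in the sense that each explosive eigenvalue has a single
eigendirection. Without regularity least squares is inconsistent (Nielsen (2008),
Phillips and Magdalinos (2013)). We know of no counterpart of this theory for
curves.

Our aim is to give one, with necessary and sufficient conditions on the penalties.
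Theorem \ref{main} proves consistency for every regular compact operator $A$,
under a moment of any order $p>1$. It uses no source condition and no condition on
the decay or spacing of eigenvalues. Theorem \ref{sharp} shows that its conditions
on the penalties cannot be weakened, that $p=1$ is not enough, and that regularity
is needed. One consequence is specific to infinite dimension: if explosive roots
are allowed and only a finite variance is assumed, convergence in probability
holds, but no nonincreasing penalty guarantees almost sure convergence.

Sections 2 and 3 present the model and the assumptions. Section 4 deals with
identifiability. The estimates and the two theorems are in Section 5, and
Section 6 gives examples and the application to ARH processes. All proofs are
collected in Section 7.

\section{The model}

Let $L=L^2[0,1]$, and let $W$ be the Sobolev space of functions $u\in L$ with
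$u'\in L$, with inner product $\ip uv=\int uv+\int u'v'$. The ARHD model is
\begin{equation}\label{model}
X_{k+1}=\phi X_k+\Psi X_k'+\eps_{k+1},\qquad k\ge0,
\end{equation}
where $\phi:W\to W$ and $\Psi:L\to W$ are compact. The $\eps_k$ are i.i.d.\ in
$W$. The initial curve $X_0$ is any random element of $W$ independent of
$(\eps_k)_{k\ge1}$.

We write $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the operator and
Hilbert--Schmidt norms, and $(u\otimes v)h=\ip uh v$. Let $D:W\to L$ be
differentiation and put $K=D^*D$, so that $0\le K\le I$. Integration by parts
shows that $w_0=1$ and $w_j(t)=\sqrt{2/(1+\pi^2j^2)}\cos(\pi jt)$, $j\ge1$, form
an orthonormal basis of $W$, and that
\[
Kw_j=\kappa_jw_j,\qquad \kappa_j=\frac{\pi^2j^2}{1+\pi^2j^2}.
\]

\section{ARW representation and assumptions}

With the compact operator $A=\phi+\Psi D$, equation (\ref{model}) reads
$X_{k+1}=AX_k+\eps_{k+1}$. Eigenvalues are those of the complexification of $A$,
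and $r(A)$ is the spectral radius. For $1\le p<\infty$ we use the following
assumptions.
\begin{description}
\item[H1:] Each eigenvalue of $A$ of modulus greater than $1$ has a
one-dimensional eigenspace.
\item[H2$(p)$:] $\E\|\eps_1\|^p<\infty$ and $\E\eps_1=0$.
\item[H3:] If $\ip u{A^j\eps_1}=0$ a.s.\ for every $j\ge0$, then $u=0$.
\end{description}
Assumption H1 holds whenever $r(A)\le1$. For a stationary process with $r(A)<1$
and covariance operator $\Gamma$ we have
$\ip{\Gamma u}u=\sum_j\E\ip u{A^j\eps_1}^2$. In that case H3 is the usual
condition $\mathrm{Ker}\,\Gamma=\{0\}$.

The Riesz decomposition gives $W=W_s\oplus W_c\oplus W_e$. These are closed
$A$-invariant subspaces on which the spectrum lies inside, on, and outside the
unit circle respectively. The associated projections $P_s,P_c,P_e$ are bounded and
commute with $A$. The spaces $W_c$ and $W_e$ are finite dimensional, and
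$\|A^jP_s\|_\infty$ decays geometrically.

We extend the noise to an i.i.d.\ sequence indexed by $\mathbb Z$ and set
$Z_k=\sum_{j\ge0}A^jP_s\eps_{k-j}$. Under H2$(p)$, $\E\|Z_0\|^p<\infty$ and
\begin{equation}\label{stable}
P_sX_k-Z_k=A^k(P_sX_0-Z_0)\to0\quad\text{a.s.}
\end{equation}
Let $\chi(z)=\sum_{i=0}^dc_iz^i$, with $c_d=1$, be the characteristic polynomial
of $A$ on $W_c\oplus W_e$. We take $\chi=1$ if this space is trivial. The next
property takes the place of stationarity.

\begin{proposition}\label{filter}
Under H2$(p)$ there is a stationary ergodic sequence $(\xi_k)$ with
$\E\|\xi_0\|^p<\infty$ such that $\sum_{i=0}^dc_iX_{k+i}-\xi_k\to0$ a.s. If H3
also holds, then $\ip u{\xi_0}=0$ a.s.\ only for $u=0$.
\end{proposition}

\section{Estimation procedure}

\subsection{The moment method}

From $X_1,\dots,X_{n+1}$ we form
\[
\Gamma_n=\frac1n\sum_{k=1}^nX_k\otimes X_k,\qquad
\Delta_n=\frac1n\sum_{k=1}^nX_k\otimes X_{k+1}.
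\]
The moments involving derivatives are $\Gamma_n'=D\Gamma_n$,
$\Gamma_n''=D\Gamma_nD^*$ and $\Delta_n'=\Delta_nD^*$. We use the same range of
$k$ in both sums, so that
\begin{equation}\label{moment}
\Delta_n=A\Gamma_n+U_n,\qquad U_n=\frac1n\sum_{k=1}^nX_k\otimes\eps_{k+1}.
\end{equation}
Mas and Pumo work with this identity in their proofs, although their definition
averages $\Delta_n$ over $n-1$ terms.

\subsection{Identifiability}

For every compact $V:L\to W$, the pairs $(\phi,\Psi)$ and $(\phi-VD,\Psi+V)$
generate the same process. A normalization is therefore unavoidable, and we use
the one of least norm.

\begin{proposition}\label{ident}
Among the pairs with $\phi+\Psi D=A$, exactly one satisfies $\Psi=\phi D^*$,
namely
\[
\phi^\circ=A(I+K)^{-1},\qquad \Psi^\circ=A(I+K)^{-1}D^*.
\]
For every $u\in W$ it minimizes $\|\phi^*u\|^2+\|\Psi^*u\|_L^2$ among these pairs.
\end{proposition}

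\section{Definition of the estimates and convergence}

Let $\alpha_n,\beta_n>0$ be deterministic, and write
$S^\dagger=(S+\alpha_nI)^{-1}$.

\begin{definition}
The doubly penalized estimates of Mas and Pumo (2005) are
\begin{align*}
\phi_n&=(\Delta_n-\Delta_n'\Gamma_n^{\prime\prime\dagger}\Gamma_n')
(\Gamma_n-\Gamma_n^{\prime*}\Gamma_n^{\prime\prime\dagger}\Gamma_n'+\beta_nI)^{-1},\\
\Psi_n&=(\Delta_n'-\Delta_n\Gamma_n^\dagger\Gamma_n^{\prime*})
(\Gamma_n''-\Gamma_n'\Gamma_n^\dagger\Gamma_n^{\prime*}+\beta_nI)^{-1}.
\end{align*}
The operator used for prediction is $A_n=\phi_n+\Psi_nD$.
\end{definition}

In their display the first inverse is repeated in the second line. We have
corrected this misprint, as that inverse acts on the wrong space.

Both estimates reduce to ridge estimates
$\widehat A_n(R)=\Delta_n(\Gamma_n+R)^{-1}$. Put
\[
\tau_n=\beta_n/\alpha_n,\qquad R_n^\phi=\beta_n(I+\tau_nK)^{-1},\qquad
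R_n^\Psi=\beta_n(\tau_nI+K)^{-1}.
\]

\begin{proposition}\label{closed}
For every sample,
\begin{equation}\label{form}
\phi_n=\widehat A_n(R_n^\phi)(I+\tau_nK)^{-1},\qquad
\Psi_n=\widehat A_n(R_n^\Psi)(\tau_nI+K)^{-1}D^*.
\end{equation}
If $\alpha_n\le\beta_n$ and $\nu_n^2=n^{-1}\sum_{k=1}^n\|X_{k+1}\|^2$, then
\begin{equation}\label{collapse}
\max\big\{\|\Psi_n\|_\infty,\ \|\phi_n(I-w_0\otimes w_0)\|_\infty\big\}
\le\nu_n\sqrt{\alpha_n}/\beta_n .
\end{equation}
\end{proposition}

\begin{remark}\label{wrong}
For bounded curves, (\ref{old}) and (\ref{collapse}) give $\Psi_n\to0$ and
$A_nw_1\to0$, whatever $A$ is. Averaging $\Delta_n$ over $n-1$ terms only
multiplies the bound by $n/(n-1)$. The gap in the proof of Mas and Pumo is in
their Proposition 7.2, where the operator $S_\phi$ is treated as fixed although it
depends on $\alpha_n$.
\end{remark}

We replace (\ref{old}) by the condition
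\[
\mathbf C(a):\qquad \alpha_n\to0,\qquad \beta_n/\alpha_n\to1,\qquad
\liminf_{n\to\infty}n^a\alpha_n>0,
\]
which can be met if and only if $a>0$. The two critical exponents are
\[
a_p=\min\Big(\frac12,\,1-\frac1p\Big),\qquad
b_p=\min\Big(\frac12,\,1-\frac2p\Big).
\]

\begin{theorem}\label{main}
Let $p>1$. Under H1, H2$(p)$, H3 and $\mathbf C(a_p)$,
\[
\|\phi_n-\phi^\circ\|_\infty+\|\Psi_n-\Psi^\circ\|_\infty+\|A_n-A\|_\infty\to0
\]
in probability, and almost surely along $n=2^j$. The whole sequence converges
almost surely if $r(A)\le1$ or if $\mathbf C(b_p)$ holds.
\end{theorem}

\begin{theorem}\label{sharp}
Let $p\ge1$ and fix the sequences $(\alpha_n)$ and $(\beta_n)$.
\begin{enumerate}
\item[(i)] Suppose that $\|A_n-A\|_\infty\to0$ in probability for every stationary
model satisfying $\|A\|_\infty<1$, H2$(p)$ and H3. Then $\mathbf C(a_p)$ holds.
For $p\ge2$ it is enough to suppose this for bounded noise.
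\item[(ii)] Suppose that $(\alpha_n)$ is nonincreasing and that
$\|A_n-A\|_\infty\to0$ a.s.\ for every model satisfying H1, H2$(p)$ and H3. Then
$\mathbf C(b_p)$ holds.
\item[(iii)] Suppose that $\alpha_n\to0$ and $\beta_n/\alpha_n\to1$. In every
model satisfying H2$(2)$ and H3 but not H1,
$\liminf\|\phi_n-\phi^\circ\|_\infty>0$ a.s. If $\beta_n=\alpha_n$, then also
$\liminf\|A_n-A\|_\infty>0$ a.s.
\end{enumerate}
\end{theorem}

For $\alpha_n=\beta_n=n^{-a}$, under H2$(p)$ and H3, the exponents that give
convergence throughout each class of models are thus exactly the following.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Class & In probability & Almost surely\\\hline
Stationary, $\|A\|_\infty<1$ & $0<a\le a_p$ & $0<a\le a_p$\\
$r(A)\le1$ & $0<a\le a_p$ & $0<a\le a_p$\\
H1 & $0<a\le a_p$ & $0<a\le b_p$\\\hline
\end{tabular}
\end{center}

\begin{remark}
The choice $\alpha_n=\beta_n=1/\log(n+1)$ satisfies $\mathbf C(a)$ for all $a>0$,
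so $p$ need not be known. Since $a_1=0$, no choice works for all integrable noises.
Parts (i) and (ii) concern whole classes, and a particular model may tolerate
smaller penalties. We make no smoothness assumption on $A$ and claim no rate of
convergence.
\end{remark}

\section{Examples and an application}

\subsection{A bounded stationary process}\label{ex}

Let $A=\frac12w_1\otimes w_1$ and $\eps_k=\sigma s_kw_1+s_k'w_{J_k}$ with
$\sigma>0$. Here $s_k,s_k'$ are uniform random signs, the $J_k$ have a common law
with support $\{0,2,3,\dots\}$, and all these variables are independent. The
stationary solution is bounded. Its covariance $\Gamma$ is injective, and so is
$D\Gamma D^*$ because $D$ is onto. All the assumptions of Mas and Pumo hold. Yet
under (\ref{old}), Remark \ref{wrong} gives $\liminf\|A_n-A\|_\infty\ge1/2$. With
$\alpha_n=\beta_n=n^{-1/2}$, Theorem \ref{main} gives $A_n\to A$ a.s.

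\subsection{Integrated and explosive curves}

Consider
\[
X_{k+1}(t)=\int_0^1X_k+\theta\,t\int_0^1X_k'+\eps_{k+1}(t),
\]
with a centered, square integrable noise whose covariance is injective. Take
$\alpha_n=\beta_n=n^{-1/2}$. For $\theta=1$ the operator $A$ has a Jordan block of
size two at the eigenvalue $1$, and the estimates converge a.s. For $|\theta|>1$ it
has a unit root and an explosive root. The estimates then converge in probability,
and a.s.\ if the noise has a fourth moment.

\subsection{The ridge estimate of an ARH process}

\begin{corollary}\label{arh}
Let $W$ be replaced by any infinite dimensional separable real Hilbert space, and
let $X_{k+1}=AX_k+\eps_{k+1}$ with $A$ compact. The assertions of Theorems
\ref{main} and \ref{sharp} about $A_n$, with $\beta_n=\alpha_n$, hold for
$A_n=\Delta_n(\Gamma_n+\alpha_nI)^{-1}$.
\end{corollary}

\section{Proofs}

We use the ergodic theorem for integrable stationary sequences in a separable
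Hilbert space. We also use the following consequence of the inequalities of Doob
and of von Bahr and Esseen (1965). For real martingale differences $d_k$,
$1<q\le2$ and $t>0$,
\begin{equation}\label{vbe}
\Pb\Big(\max_{n\le N}\Big|\sum_{k\le n}d_k\Big|\ge t\Big)
\le2t^{-q}\sum_{k\le N}\E|d_k|^q .
\end{equation}
We write $\mathcal F_k=\sigma(X_0,\eps_1,\dots,\eps_k)$, and $C$ denotes a
constant that may change from line to line.

\pf{Proof of Proposition \ref{filter}}
Let $\chi_j(z)=\sum_{i=\max(0,d-j)}^dc_iz^{i+j-d}$. This is a monic polynomial of
degree $j$, equal to $z^{j-d}\chi(z)$ when $j\ge d$. Iterating the model gives
\[
\sum_{i=0}^dc_iX_{k+i}=\chi(A)X_k+\sum_{j=0}^{d-1}\chi_j(A)\eps_{k+d-j}.
\]
By the Cayley--Hamilton theorem $\chi(A)=\chi(A)P_s$. By (\ref{stable}) we may
therefore replace $X_k$ by $Z_k$ on the right, with an error tending to zero. This
gives the first assertion with $\xi_k=\sum_{j\ge0}\chi_j(A)\eps_{k+d-j}$. If
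$\ip u{\xi_0}=0$ a.s., conditioning on $\eps_{d-j}$ gives
$\ip u{\chi_j(A)\eps_1}=0$ a.s.\ for each $j$. The $\chi_j$ span all polynomials,
so H3 gives $u=0$.

\pf{Proof of Proposition \ref{ident}}
If $\Psi=\phi D^*$, the constraint becomes $\phi(I+K)=A$, which proves the first
assertion. Next, $(\phi^{\circ*}u,\Psi^{\circ*}u)$ has the form $(v,Dv)$. Any other
pair changes it by some $(f,g)$ with $f+D^*g=0$, and such a vector is orthogonal to
$(v,Dv)$ in $W\times L$.

\pf{Proof of Proposition \ref{closed}}
We drop the index from $\alpha,\beta,\tau$. Let
\[
G=I-D^*(D\Gamma_nD^*+\alpha I)^{-1}D\Gamma_n=\alpha(K\Gamma_n+\alpha I)^{-1}.
\]
Then
$\phi_n=\Delta_nG(\Gamma_nG+\beta I)^{-1}=\Delta_n[(I+\tau K)\Gamma_n+\beta I]^{-1}$.
With $H=\alpha(\Gamma_n+\alpha I)^{-1}$ we get in the same way
\begin{align*}
\Psi_n&=\Delta_nHD^*(D\Gamma_nHD^*+\beta I)^{-1}
=\Delta_nH(K\Gamma_nH+\beta I)^{-1}D^*\\
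&=\Delta_n[(\tau I+K)\Gamma_n+\beta I]^{-1}D^*.
\end{align*}
These are the formulas (\ref{form}).

If $\tau\ge1$, both $R=R_n^\phi$ and $R=R_n^\Psi$ satisfy $R\ge\alpha I/2$. Let
$\|v\|=1$ and $u=(\Gamma_n+R)^{-1}v$. By the Cauchy--Schwarz inequality,
\[
\|\Delta_nu\|^2\le\nu_n^2\ip u{\Gamma_nu}
\le\nu_n^2\big(\|u\|-\alpha\|u\|^2/2\big)\le\nu_n^2/(2\alpha).
\]
Thus $\|\widehat A_n(R)\|_\infty\le\nu_n/\sqrt{2\alpha}$. Finally,
$(\tau I+K)^{-1}D^*$ has norm at most $1/\tau$, and
$(I+\tau K)^{-1}(I-w_0\otimes w_0)$ has norm at most
$1/(\tau\kappa_1)\le\sqrt2/\tau$. This proves (\ref{collapse}).

\bigskip
Three lemmas prepare the proof of Theorem \ref{main}. Assume H2$(p)$ with $p>1$,
and put $q=\min(p,2)$, so that $1-a_p=1/q$. Let $Y_k=(I-P_e)X_k$. The powers of $A$
on $W_s\oplus W_c$ grow at most polynomially, and $\|\eps_k\|=o(k)$ a.s. Hence
$\|Y_k\|$ grows at most polynomially, a.s. For $\lambda>0$ set
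\[
V_n=\lambda I+\sum_{k=1}^nY_k\otimes Y_k,\qquad
M_n=\sum_{k=1}^nY_k\otimes\eps_{k+1},\qquad h_k=\ip{Y_k}{V_k^{-1}Y_k}\in[0,1),
\]
and $Q_n(\lambda)=\|M_nV_n^{-1/2}\|_2^2$. Completing the square gives
\begin{equation}\label{var}
Q_n(\lambda)=\max_{\Theta}\Big\{\sum_{k=1}^n
\big(2\ip{\eps_{k+1}}{\Theta Y_k}-\|\Theta Y_k\|^2\big)-\lambda\|\Theta\|_2^2\Big\},
\end{equation}
where $\Theta$ runs over the Hilbert--Schmidt operators. In particular $Q_n$ is
nonincreasing in $\lambda$.

The recursion for $Q_n$ used below, and the bound of $\sum h_k$ by a
log-determinant, come from Lai and Wei (1982); see Abbasi-Yadkori (2012) for
related bounds in Hilbert space. Vakili, Khezeli and Picheny (2021) split such a
determinant into a finite dimensional part and a tail. To handle infinite variance
we need a splitting of the individual terms $h_k$.

\begin{lemma}\label{lev}
Let $\Pi$ be an orthogonal projection of finite rank $m$. Put
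$z_k=\|(I-\Pi)Y_k\|$ and $g_k=(h_k-z_k^2/\lambda)_+$. Then
\[
\sum_{k=1}^ng_k\le m\log\Big(1+\lambda^{-1}\sum_{k=1}^n\|Y_k\|^2\Big).
\]
\end{lemma}

\pf{Proof}
We work in the finite dimensional space spanned by $Y_1,\dots,Y_n$ and the range of
$\Pi$. Let $S=\{k\le n:g_k>0\}$ and
$\widetilde V_k=\lambda I+\sum_{j\in S,\,j\le k}Y_j\otimes Y_j\le V_k$. For
$k\in S$,
\[
h_k\le\ip{Y_k}{\widetilde V_k^{-1}Y_k}
=1-\frac{\det\widetilde V_{k-1}}{\det\widetilde V_k}
\le\log\frac{\det\widetilde V_k}{\det\widetilde V_{k-1}} .
\]
So $\sum_{k\in S}h_k\le\log\det(\widetilde V_n/\lambda)$. Apply Hadamard's
inequality in an orthonormal basis whose first $m$ vectors span the range of $\Pi$,
and use $\log(1+x)\le x$ for the other diagonal entries. This gives
\[
\sum_{k\in S}h_k\le m\log\Big(1+\lambda^{-1}\sum_{k=1}^n\|Y_k\|^2\Big)
+\lambda^{-1}\sum_{k\in S}z_k^2,
\]
which is the claim.

\begin{lemma}\label{self}
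For every $c>0$, $\max_{n\le N}Q_n(cN^{1/q})=o(N^{1/q})$ a.s.
\end{lemma}

\pf{Proof}
Since $c$ is arbitrary and $Q_n$ is monotone in $\lambda$, we may let $N$ run over
the powers of $2$. Take $\lambda=cN^{1/q}$ and $e_k=M_{k-1}V_k^{-1}Y_k$. Both $e_k$
and $h_k$ are $\mathcal F_k$-measurable. The identity
\[
V_{k-1}^{-1}=V_k^{-1}+(1-h_k)^{-1}(V_k^{-1}Y_k)\otimes(V_k^{-1}Y_k)
\]
gives
$Q_k=Q_{k-1}-\|e_k\|^2/(1-h_k)+2\ip{e_k}{\eps_{k+1}}+h_k\|\eps_{k+1}\|^2$. Hence,
for $n\le N$,
\begin{equation}\label{rec}
Q_n\le G_n+\sum_{k=1}^Nh_k\|\eps_{k+1}\|^2,\qquad
G_n=\sum_{k=1}^n\big(2\ip{e_k}{\eps_{k+1}}-\|e_k\|^2\big).
\end{equation}

We first bound $G_n$. Let $t_n=\sum_{k\le n}\|e_k\|^2$. For $y>0$ the variables
$d_k(y)=\ip{e_k}{\eps_{k+1}}\mathbf 1\{t_k\le y\}$ are martingale differences. By
H\"older's inequality,
\[
\sum_{k\le N}\E|d_k(y)|^q\le N^{1-q/2}y^{q/2}\,\E\|\eps_1\|^q .
\]
Suppose that $G_n>x>0$, and let $i\ge0$ be the least integer with $t_n\le2^ix$.
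Then $2\sum_{k\le n}d_k(2^ix)>x+t_n\ge2^{i-1}x$. So (\ref{vbe}) yields
\[
\Pb\big(\max_{n\le N}G_n>x\big)\le C\sum_{i\ge0}N^{1-q/2}(2^ix)^{-q/2}
\le CN^{1-q/2}x^{-q/2}.
\]
For $x=\delta N^{1/q}$ this is $O(N^{(1-q)/2})$, which is summable over the powers
of $2$. By the Borel--Cantelli lemma $\max_{n\le N}(G_n)_+=o(N^{1/q})$ a.s.

We turn to the other sum in (\ref{rec}). Take a deterministic $\Pi$ whose range
contains $W_c$. Since $h_k\le g_k+z_k^2/\lambda$ and $q/2\le1$,
\begin{equation}\label{split}
\Big(N^{-1/q}\sum_{k\le N}h_k\|\eps_{k+1}\|^2\Big)^{q/2}
\le\frac1{\sqrt N}\sum_{k\le N}g_k^{q/2}\|\eps_{k+1}\|^q
+\frac{c^{-q/2}}N\sum_{k\le N}z_k^q\|\eps_{k+1}\|^q .
\end{equation}
By Lemma \ref{lev} and the polynomial growth of $Y_k$, a.s.\
$\sum_{k\le N}g_k\le\log^2N$ for large $N$. For such $N$ the first term on the
right is unchanged if we insert the $\mathcal F_k$-measurable factors
$\mathbf 1\{g_1+\dots+g_k\le\log^2N\}$. With these factors its expectation is at
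most $CN^{(1-q)/2}\log^qN$, by H\"older's inequality. This is summable over the
powers of $2$, so the first term tends to zero a.s.

By the choice of $\Pi$ we have $z_k=\|(I-\Pi)P_sX_k\|$. By (\ref{stable}) and the
ergodic theorem, the second term in (\ref{split}) converges a.s.\ to
$c^{-q/2}\,\E\|(I-\Pi)Z_0\|^q\,\E\|\eps_1\|^q$. This limit tends to zero along a
sequence of projections increasing to $I$. The left side of (\ref{split}) does not
depend on $\Pi$, and the lemma follows.

\bigskip
When $W_e\ne\{0\}$, let $B$ be the restriction of $A$ to $W_e$. The norms of
$B^{-j}$ decay geometrically. As in Anderson (1959), we use the a.s.\ limit
\[
\zeta_k=B^{-k}P_eX_k\longrightarrow\zeta=P_eX_0+\sum_{j\ge1}B^{-j}P_e\eps_j .
\]
A \emph{left eigenvector} is a nonzero complex valued linear form $f$ on $W_e$ with
$fB=\mu f$ for some $\mu$. Under H3,
\begin{equation}\label{nondeg}
f(P_e\eps_1)\ \text{is not a.s.\ zero, for every left eigenvector } f .
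\end{equation}
Otherwise $f(P_eA^j\eps_1)=\mu^jf(P_e\eps_1)=0$ a.s.\ for all $j$, and H3 would
force the real and imaginary parts of $fP_e$ to vanish. The next lemma is the usual
nondegeneracy step of the finite dimensional theory. We include a proof under our
assumptions.

\begin{lemma}\label{cyclic}
Under H1 and H3, the vectors $B^{-i}\zeta$, $0\le i<\dim W_e$, a.s.\ form a basis
of $W_e$.
\end{lemma}

\pf{Proof}
By the Cayley--Hamilton theorem their span is $B$-invariant. If it is a proper
subspace, some left eigenvector vanishes at $\zeta$. By H1 there are finitely many
left eigenvectors up to scalars. So it suffices to fix one and to prove that
$f(\zeta)\ne0$ a.s.

Put $\eta_j=f(P_e\eps_j)$ and $S=\sum_{j\ge1}\mu^{-j}\eta_j$. As $X_0$ is
independent of $S$, it is enough to show that $S$ has no atom. Suppose it has, and
let $\mathcal A$ be the finite set of its atoms of largest mass. We have
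$\mu S=\eta_1+S'$, where $S'$ is a copy of $S$ independent of $\eta_1$. For
$s\in\mathcal A$, the equality $\Pb(S=s)=\Pb(S'=\mu s-\eta_1)$ forces
$\mu s-\eta_1\in\mathcal A$ a.s. Hence $\mu\mathcal A-\eta_1=\mathcal A$ a.s.
Summing the elements of both sets shows that $\eta_1$ is constant. It is centered,
so this contradicts (\ref{nondeg}).

\pf{Proof of Theorem \ref{main}}
Let $R_n$ be either $R_n^\phi$ or $R_n^\Psi$. Since $\tau_n\to1$, we have
$R_n/\alpha_n\to(I+K)^{-1}$ in norm, and $R_n\ge\alpha_nI/3$ for large $n$. By
(\ref{form}) it suffices to prove that $\widehat A_n(R_n)\to A$. By (\ref{moment}),
\begin{equation}\label{dec}
\widehat A_n(R_n)-A=\Theta_n-AR_n(\Gamma_n+R_n)^{-1},\qquad
\Theta_n=U_n(\Gamma_n+R_n)^{-1}.
\end{equation}
Propositions \ref{bias} and \ref{noise} treat the two terms.

\begin{proposition}\label{bias}
Assume H2$(1)$ and H3. If $\alpha_n\to0$ and $\tau_n\to1$, then
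$\|AR_n(\Gamma_n+R_n)^{-1}\|_\infty\to0$ a.s.
\end{proposition}

\pf{Proof}
Fix an outcome for which the convergence in Proposition \ref{filter} holds and for
which, for all $v$ in a fixed countable dense subset of $W$,
\[
\frac1n\sum_{k\le n}\mathrm{sign}\ip v{\xi_k}\,\xi_k\to
m(v)=\E\big(\mathrm{sign}\ip v{\xi_0}\,\xi_0\big).
\]
Let $(v_n)$ be any sequence of unit vectors and
$u_n=\alpha_n(\Gamma_n+R_n)^{-1}v_n$. For large $n$, $\|u_n\|\le3$ and
\[
\frac1n\sum_{k\le n}\ip{u_n}{X_k}^2=\ip{u_n}{\Gamma_nu_n}
\le\alpha_n\ip{u_n}{v_n}\le3\alpha_n .
\]
Proposition \ref{filter} then gives $n^{-1}\sum_{k\le n-d}|\ip{u_n}{\xi_k}|\to0$.
So every weak cluster point $u$ of $(u_n)$ is orthogonal to all the $m(v)$, and
\[
\E|\ip v{\xi_0}|=\ip{v-u}{m(v)}\le\|v-u\|\,\E\|\xi_0\| .
\]
The deterministic continuous function $v\mapsto\E|\ip v{\xi_0}|$ therefore vanishes
at $u$. By Proposition \ref{filter}, $u=0$. Thus $u_n\to0$ weakly, and so does
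$R_nu_n/\alpha_n$. As $A$ is compact, $AR_n(\Gamma_n+R_n)^{-1}v_n\to0$ in norm.
Since $(v_n)$ was arbitrary, the operator norm tends to zero.

\begin{proposition}\label{noise}
Under the assumptions of Theorem \ref{main}, $\|\Theta_n\|_2\to0$ in each of the
senses stated there.
\end{proposition}

\pf{Proof}
Let $\lambda_n=n\alpha_n/3$. For some $c>0$ and all large $n$,
$\lambda_n\ge2cn^{1/q}$. Taking the Hilbert--Schmidt inner product of
$\Theta_n(\Gamma_n+R_n)=U_n$ with $\Theta_n$ gives
\begin{equation}\label{basic}
\lambda_n\|\Theta_n\|_2^2\le\sum_{k=1}^n
\big(\ip{\eps_{k+1}}{\Theta_nX_k}-\|\Theta_nX_k\|^2\big).
\end{equation}
If $r(A)\le1$, then $X_k=Y_k$. Taking $\Theta=2\Theta_n$ in (\ref{var}), we get
$2\lambda_n\|\Theta_n\|_2^2\le Q_n(\lambda_n/2)$. Lemma \ref{self} gives a.s.\
convergence.

Now let $W_e\ne\{0\}$. The $k$-th term in (\ref{basic}) is at most
$\|\eps_{k+1}\|^2/4$. The sum is nonnegative, so the Cauchy--Schwarz inequality
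gives $\sum\|\Theta_nX_k\|^2\le\sum\|\eps_{k+1}\|^2$. Hence, a.s.,
$\|\Theta_n\|_2$ and $\max_{k\le n}\|\Theta_nX_k\|$ grow at most polynomially in
$n$. The same holds for $\max_{k\le n}\|\Theta_nP_eX_k\|$, because
$P_eX_k=X_k-Y_k$.

For $0\le i<\dim W_e$ we have $P_eX_{n-i}=B^n(B^{-i}\zeta_{n-i})$, and by Lemma
\ref{cyclic} the vectors $B^{-i}\zeta_{n-i}$ converge to a basis of $W_e$. So the
norm of $\Theta_nB^n:W_e\to W$ grows at most polynomially. Put
$\ell_n=\lceil\log^2n\rceil$. Since $\Theta_nP_eX_k=\Theta_nB^nB^{k-n}\zeta_k$,
\[
\max_{k\le n-\ell_n}\|\Theta_nP_eX_k\|=o(n^{-s})\quad\text{for every }s>0,
\quad\text{a.s.}
\]
In the terms $k\le n-\ell_n$ of (\ref{basic}) we may thus replace $X_k$ by $Y_k$,
with a total error $o(1)$ a.s. We apply (\ref{var}) to these terms as before, and
bound each of the others by $\|\eps_{k+1}\|^2/4$. This gives
\[
2\lambda_n\|\Theta_n\|_2^2\le Q_{n-\ell_n}(\lambda_n/2)+E_n+o(1),\qquad
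E_n=\sum_{n-\ell_n<k\le n}\|\eps_{k+1}\|^2 .
\]
The first term is $o(\lambda_n)$ a.s.\ by Lemma \ref{self}. Markov's inequality for
the sum of the $\|\eps_{k+1}\|$ gives
$\Pb(E_n>\delta\sqrt n)=O(\ell_nn^{-1/4})$ for each $\delta>0$. As
$\lambda_n\ge2c\sqrt n$, we obtain convergence in probability, and a.s.\
convergence along $n=2^j$.

Finally, $\max_{k\le n+1}\|\eps_k\|=o(n^{1/p})$ a.s. The probability that two of
the $\ell_n$ norms in $E_n$ exceed $n^{3/(4p)}$ is $O(\ell_n^2n^{-3/2})$, which is
summable. Hence a.s.
\[
E_n\le o(n^{2/p})+\ell_nn^{3/(2p)}=o(n^{2/p}).
\]
Under $\mathbf C(b_p)$ this is $o(\lambda_n)$. This proves the proposition, and
with it Theorem \ref{main}.

\pf{Proof of Theorem \ref{sharp}}
We first record two formulas. By (\ref{form}),
\begin{equation}\label{mix}
A_nw_j=\frac1{1+\tau_n\kappa_j}\widehat A_n(R_n^\phi)w_j
+\frac{\kappa_j}{\tau_n+\kappa_j}\widehat A_n(R_n^\Psi)w_j .
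\end{equation}
Let $R$ be either penalty operator and write $Rw_j=r_jw_j$. Let
$x^j,y^j\in\mathbb R^n$ have coordinates $\ip{X_k}{w_j}$ and $\ip{X_{k+1}}{w_j}$.
Then
\begin{equation}\label{entry}
\ip{\widehat A_n(R)w_j}{w_j}
=\frac{(y^j)^\top\mathbf N_jx^j}{(x^j)^\top\mathbf N_jx^j+nr_j},\qquad
\mathbf N_j=\Big(I+\sum_{l\ne j}\frac{x^l(x^l)^\top}{nr_l}\Big)^{-1}.
\end{equation}
Indeed, with $\mathbf Xu=(\ip{X_k}u)_{k\le n}$, the left side equals
\[
(y^j)^\top\mathbf X(\mathbf X^*\mathbf X+nR)^{-1}w_j
=(y^j)^\top\big(I+\mathbf X(nR)^{-1}\mathbf X^*\big)^{-1}x^j/(nr_j),
\]
and the Sherman--Morrison formula gives (\ref{entry}).

\medskip\emph{Part (i), first step: $\alpha_n\to0$ and $\tau_n\to1$.}
Take the process of Section \ref{ex}. The sequence $\ip{X_k}{w_1}$ is a scalar
autoregression with coefficient $1/2$ and variance $\gamma=4\sigma^2/3$. Its
spectral density is bounded, so the covariance matrices of $x^1$ and $y^1$ have
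norms bounded in $n$.

The matrix $I-\mathbf N_1$ lies between $0$ and $I$ and is independent of
$(x^1,y^1)$. Its rank is at most the number of distinct values among
$J_1,\dots,J_n$. The mean of this number is at most
$\sum_j\min(1,n\Pb(J_1=j))=o(n)$. Hence the quadratic form of $I-\mathbf N_1$ is
$o_{\Pb}(n)$ at $x^1$ and at $y^1$. By the Cauchy--Schwarz inequality and the
ergodic theorem, (\ref{entry}) with $j=1$ equals
$\frac12\gamma/(\gamma+r_1)+o_{\Pb}(1)$. By (\ref{mix}), consistency requires
\[
\frac1{1+\tau_n\kappa_1+\beta_n/\gamma}
+\frac{\kappa_1}{\tau_n+\kappa_1+\beta_n/\gamma}\to1
\quad\text{for every }\gamma>0 .
\]
Let $(\tau,\beta)\in[0,\infty]^2$ be a limit point of $(\tau_n,\beta_n)$. Both
coordinates are finite, since otherwise the limit would be $0$. If $\beta>0$ the
limit would be strictly increasing in $\gamma$, so $\beta=0$. The equation
$1/(1+\tau\kappa_1)+\kappa_1/(\tau+\kappa_1)=1$ then gives $\tau=1$.

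\medskip\emph{Part (i), second step: the lower bound on $\alpha_n$.}
Let $q=\min(p,2)$ and $\Lambda_n=1+n\beta_n$. Suppose that
$\liminf n^{a_p}\alpha_n=0$. By the first step we can choose $n_1<n_2<\cdots$ with
$\Lambda_{n_i}^q/n_i\le16^{-i}$. Divide the positive integers into consecutive
blocks $\mathcal I_i$ of size $n_i^3$.

Take $A=0$ and $X_k=\eps_k=s_k\rho_kw_{J_k}$, where the uniform sign $s_k$ is
independent of $(\rho_k,J_k)$. Let $\Pb(J_k=0)=1/2$, and spread the mass $2^{-i-1}$
uniformly over $\mathcal I_i$ for each $i\ge1$. If $p\ge2$ or $J_k\ne0$, let
$\rho_k=1$. If $p<2$, give $\rho_k$, conditionally on $J_k=0$, the law
\[
\sum_i\pi_i\delta_{\Lambda_{n_i}}+\Big(1-\sum_i\pi_i\Big)\delta_1,\qquad
\pi_i=4^i/n_i\le4^{-i}.
\]
The noise is bounded when $p\ge2$, and $\E\rho_k^p\le1+\sum_i4^{-i}$ in all cases.
Assumption H3 holds because each $w_j$ occurs with positive probability.

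Let $n=n_i$, with $i$ so large that $\tau_n\le2$. With probability at least
$1-1/n$, no index of $\mathcal I_i$ is repeated among $J_1,\dots,J_n$. The operator
$\Gamma_n$ is diagonal in the basis $(w_j)$. So on this event, if
$J_k=j\in\mathcal I_i$ with $k\le n$, formula (\ref{mix}) gives
\[
A_nw_j=\Big(\frac1{1+\tau_n\kappa_j+n\beta_n}
+\frac{\kappa_j}{\tau_n+\kappa_j+n\beta_n}\Big)s_k\eps_{k+1}.
\]
The coefficient is at least $1/(3\Lambda_n)$. Therefore
\[
\|A_n\|_\infty^2\ge\sum_j\ip{A_nw_j}{w_0}^2\ge\frac1{9\Lambda_n^2}
\sum_{k\le n,\ k\text{ odd}}\rho_{k+1}^2\,
\mathbf 1\{J_k\in\mathcal I_i,\ J_{k+1}=0\}.
\]
If $p\ge2$, the last sum is binomial with mean at least
$2^{-i-3}n\ge8^{i-1}\Lambda_n^2$. If $p<2$, the number of its terms equal to
$\Lambda_n^2$ is binomial with mean at least $2^{-i-3}n\pi_i=2^{i-3}$. In both
cases $\Pb(\|A_{n_i}\|_\infty\ge1/3)\to1$. This contradicts consistency and proves
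(i).

\medskip\emph{Part (ii).}
By (i), $\mathbf C(a_p)$ holds, and hence so does $\mathbf C(1/2)$. If
$\mathbf C(b_p)$ fails, then $\liminf n^{1-2/p}\alpha_n=0$. Choose
$n_1<n_2<\cdots$ such that $\varrho_i=(n_i\alpha_{n_i})^{1/2}\ge1$ and
$\varrho_i^p/n_i\le16^{-i}$. Define $\mathcal I_i$ and $\pi_i$ from these $n_i$ as
above.

Let the $\eta_k$ be i.i.d.\ with the following law. For each $i$, with probability
$\pi_i$, $\eta_k=\pm\varrho_iw_j$ with a uniform sign and $j$ uniform in
$\mathcal I_i$. With the remaining probability, which is at least $2/3$,
$\eta_k=0$. With independent uniform signs $s_k$, take
\[
A=2w_0\otimes w_0,\qquad \eps_k=s_kw_0+\eta_k,\qquad X_0=2w_0 .
\]
Assumptions H1, H2$(p)$ and H3 hold. We have $X_k=x_k^0w_0+\eta_k$, and
$2^{-k}x_k^0$ converges to a limit in $[1,3]$.

Let $\Omega_i$ be the event that, for some $n\in(n_i,2n_i]$ and $j\in\mathcal I_i$,
we have $\eta_{n-1}=0$, $\eta_n=\pm\varrho_iw_j$, and $\eta_k\perp w_j$ for every
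other $k\le n+1$. The pairs $(\eta_{n-1},\eta_n)$ with $n$ even are independent, and
$n_i\pi_i\to\infty$. An index of $\mathcal I_i$ is repeated up to time $2n_i+1$ with
probability $O(1/n_i)$. So $\Pb(\Omega_i)\to1$, and a.s.\ infinitely many
$\Omega_i$ occur.

Take such $i,n,j$, and let $(\mathbf e_k)$ be the standard basis of $\mathbb R^n$.
Then $(x^j,y^j)=\pm\varrho_i(\mathbf e_n,\mathbf e_{n-1})$. Define $\mathbf N$ like
$\mathbf N_j$, but omitting $l=0$ as well. It satisfies $0\le\mathbf N\le I$ and
fixes $\mathbf e_{n-1}$ and $\mathbf e_n$. By the Sherman--Morrison formula,
\[
-\mathbf e_{n-1}^\top\mathbf N_j\mathbf e_n
=\frac{x^0_{n-1}x^0_n}{(x^0)^\top\mathbf Nx^0+nr_0}
\ge\frac{x^0_{n-1}x^0_n}{\sum_{k\le n}(x_k^0)^2+nr_0}\longrightarrow\frac38 .
\]
Since $(\alpha_n)$ is nonincreasing, $nr_j\le2n\alpha_n\le4\varrho_i^2$ for large
$i$. Then (\ref{entry}) is at most $-1/15$ for both penalty operators, and
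(\ref{mix}) gives $\ip{A_nw_j}{w_j}\le-1/45$. But $Aw_j=0$. Hence
$\limsup\|A_n-A\|_\infty\ge1/45$ a.s., a contradiction.

\medskip\emph{Part (iii).}
As in Nielsen (2008) and Phillips and Magdalinos (2013), the obstruction is a
combination of the regressors that depends only on future innovations. Put
$F_k=\sum_{j\ge0}B^{-j}P_e\eps_{k+1+j}$, so that $BP_eX_k=B^{k+1}\zeta-F_k$.

We first approximate $F_k$ by filtered sequences. As $\chi$ has finitely many zeros,
the products of $\chi(e^{-it})$ with trigonometric polynomials are dense in
$L^2[0,2\pi]$. By Parseval's identity, $\eps_k$ is therefore a mean square limit of
sequences
\[
\widetilde G_k=\sum_{i=0}^dc_iG_{k-i},
\]
where $G_k=\sum_jC_j\eps_{k+j}$ is a finite sum with bounded deterministic operators
$C_j$. This class is stable under shifts, sums and bounded operators, so the same
is true of $F_k$. Fix a countable approximating family. We work with one outcome
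for which Propositions \ref{filter} and \ref{bias} hold, together with the countably
many ergodic limits used below.

Since H1 fails, $B$ has two independent left eigenvectors with the same eigenvalue.
A nontrivial combination of them vanishes at $\zeta$, hence at every $B^k\zeta$. By
(\ref{nondeg}) its real or imaginary part, say $g$, satisfies
$\sigma_g^2=\int g(P_ex)^2\,\Pb(\eps_1\in dx)>0$. The form $g$ depends on the
outcome. However, $W_e$ is finite dimensional, so the ergodic limit
\[
\frac1n\sum_{k\le n}g(P_e\eps_{k+1})g(F_k)\to\sigma_g^2
\]
holds for all forms at once. Define $u$ by $\ip ux=g(P_ex)$, and let $v=A^*u$. Then
$\ip v{X_k}=-g(F_k)$.

Take $R_n=R_n^\phi$, and suppose that $\widehat A_n(R_n)\to A$ along a subsequence.
From now on $n$ belongs to this subsequence. By (\ref{dec}) and Proposition
\ref{bias}, $t_n=\Theta_n^*u\to0$. Put $x_k=\ip{t_n}{X_k}$. We have
\[
(\Gamma_n+R_n)t_n=\frac1n\sum_{k\le n}\ip u{\eps_{k+1}}X_k .
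\]
Taking inner products with $t_n$ and with $v$ gives
\begin{equation}\label{contra}
\sum_{k\le n}x_k^2\le\sum_{k\le n}\ip u{\eps_{k+1}}^2=O(n),\qquad
\frac1n\sum_{k\le n}x_k\,g(F_k)\to\sigma_g^2>0 .
\end{equation}

On the other hand, Proposition \ref{filter} gives
$\sum_{k\le n-d}(\sum_ic_ix_{k+i})^2=O(n\|t_n\|^2)=o(n)$. For each member of the
approximating family,
\[
\sum_{k=1}^nx_k\widetilde G_k
=\sum_{k=1}^{n-d}\Big(\sum_{i=0}^dc_ix_{k+i}\Big)G_k+o(n)=o(n).
\]
Here the boundary terms are at most $d(d+1)$ products $c_ix_kG_j$, with
$|x_k|=O(\sqrt n)$ and $\max_{-d\le j\le n}\|G_j\|=o(\sqrt n)$. By the
Cauchy--Schwarz inequality and the ergodic theorem,
\[
\limsup\Big\|\frac1n\sum_{k\le n}x_kF_k\Big\|
\le\sigma_g\big(\E\|F_0-\widetilde G_0\|^2\big)^{1/2}.
\]
The right side can be made arbitrarily small, which contradicts (\ref{contra}). Thus
$\liminf\|\widehat A_n(R_n^\phi)-A\|_\infty>0$ a.s. Both assertions follow from
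(\ref{form}), since $A_n=\widehat A_n(R_n^\phi)$ when $\tau_n=1$.

\pf{Proof of Corollary \ref{arh}}
Take $D=0$ and $\beta_n=\alpha_n$, and let $(w_j)$ be any orthonormal basis. Then
$K=0$ and $A_n=\phi_n=\Delta_n(\Gamma_n+\alpha_nI)^{-1}$. The proofs of the two
theorems use only that $0\le K\le I$ and that $K$ is diagonal in $(w_j)$, with one
exception. The inequality $\kappa_1>0$ served to show that $\tau_n\to1$, and this
now holds by definition.

\section*{References}
\begin{description}\small
\item Abbasi-Yadkori, Y. (2012). \emph{Online Learning for Linearly Parametrized
Control Problems}. PhD thesis, University of Alberta.
\item Anderson, T. W. (1959). On asymptotic distributions of estimates of
parameters of stochastic difference equations. \emph{Ann. Math. Statist.} 30.
\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute
moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36.
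\item Beare, B. K. and Seo, W.-K. (2020). Representation of I(1) and I(2)
autoregressive Hilbertian processes. \emph{Econometric Theory} 36.
\item Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer.
\item Caponera, A. and Panaretos, V. M. (2022). On the rate of convergence for the
autocorrelation operator in functional autoregression. arXiv:2202.09287.
\item Duflo, M., Senoussi, R. and Touati, A. (1991). Propri\'et\'es asymptotiques
presque s\^ures de l'estimateur des moindres carr\'es d'un mod\`ele
autor\'egressif vectoriel. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 27.
\item Franchi, M. and Paruolo, P. (2020). Cointegration in functional
autoregressive processes. \emph{Econometric Theory} 36.
\item H\"ormann, S. and Kidzi\'nski, \L. (2015). A note on estimation in Hilbertian
linear models. \emph{Scand. J. Statist.} 42.
\item Hu, B. and Park, J. Y. (2016). Econometric analysis of functional dynamics in
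the presence of persistence. Working paper, Indiana University.
\item Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic
regression models with applications to identification and control of dynamic
systems. \emph{Ann. Statist.} 10.
\item Lai, T. L. and Wei, C. Z. (1983). Asymptotic properties of general
autoregressive models and strong consistency of least-squares estimates of their
parameters. \emph{J. Multivariate Anal.} 13.
\item Mas, A. and Pumo, B. (2005). The ARHD model. arXiv:math/0502285.
\item Mas, A. and Roche, A. (2026). Minimax prediction in the functional
autoregressive model. arXiv:2607.04823.
\item Nielsen, B. (2005). Strong consistency results for least squares estimators
in general vector autoregressions with deterministic terms. \emph{Econometric
Theory} 21.
\item Nielsen, B. (2008). Singular vector autoregressions with deterministic terms:
strong consistency and lag order determination. Discussion paper, Nuffield College.
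\item Phillips, P. C. B. and Magdalinos, T. (2013). Inconsistent VAR regression
with common explosive roots. \emph{Econometric Theory} 29.
\item Vakili, S., Khezeli, K. and Picheny, V. (2021). On information gain and
regret bounds in Gaussian process bandits. \emph{Proc. AISTATS}.
\item Zhao, Y. (2026). Functional autoregression without truncation: a
continuous-regularization approach. arXiv:2604.25205.
\end{description}

\end{document}
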